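# Mean Field for Smooth Markov Decision Processes: Two-Sided Error Bounds at Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gast, Gaujal and Le Boudec proved that the finite-horizon optimal value of a Markov decision process with $N$ objects converges to the value of a control problem on an ordinary differential equation. We bound the error from both sides, for each model and at each initial state. We assume that the jumps have exponential moments and that the drift, covariance and reward have Lipschitz derivatives in the occupancy measure. In the usual scaling, the error lies between $\mathcal B(c/\sqrt N)$ and $\mathcal B(C\log N/\sqrt N)$, up to $O(\log^3N/N)$. Here $\mathcal B$ is a deterministic function built from pairs of open-loop controls that coincide up to some time. This determines the polynomial rate of convergence, down to the level $1/N$. No convexity, uniqueness of optimal controls or non-degeneracy of the noise is needed. The lower bound is achieved by policies that observe the system once. Examples show that every exponent in $[1/2,1]$ occurs, and that the factor $\log N$ cannot be reduced in a bound that is uniform in the initial state.

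## 1 Introduction

This paper is about the accuracy of the mean field approximation in dynamic optimization.

A central controller steers $N$ objects, each with finitely many states, and collects a reward over a finite horizon. Gast, Gaujal and Le Boudec [11, Theorem 2] proved that its optimal value $V^N_*$ converges to the optimal value $v_*$ of a controlled ordinary differential equation (ODE). When a bounded number of objects move at each step, their estimates are of order $N^{-1/3}$. For closely related models, the worst-case bound has since been lowered to $N^{-1/2}$ [5].

A worst-case bound does not say how large the error is for a given model started from a given state. The error can be of order $1/N$, of order $N^{-1/2}$, or in between. We identify the quantity that decides which.

### Contributions

Call a *fork* a pair of open-loop controls that coincide up to some time. A controller can follow the common part, look at the system, and take the branch that the random fluctuations have made more profitable. The *branching function* $\mathcal B(m,\rho)$ is the best trade-off between this profit, at noise level $\rho$, and the suboptimality of the two branches. Its definition involves only ODEs started from the state $m$.

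Suppose that the data have Lipschitz derivatives in the occupancy measure and that the jumps have exponential moments. When a bounded number of objects move at each step, our main theorem reads

$$\mathcal B\Big(m,\frac{c}{\sqrt N}\Big)-C\frac{\log^3N}{N}\;\le\;V^N_*(m)-v_*(m)\;\le\;\mathcal B\Big(m,\frac{C\log N}{\sqrt N}\Big)+C\frac{\log^3N}{N}.$$

The constants do not depend on $m$, which may lie on the boundary of the simplex. The noise may be degenerate and may depend on the action. Other intensities are covered as well. Our moment and smoothness assumptions are stronger than those of [11]; the lower bound is false for rewards that are only Lipschitz.

The theorem has two implications. First, finding the rate of convergence becomes a deterministic problem, namely finding the behavior of $\mathcal B(m,\rho)$ as $\rho\to0$. The limiting control problem alone does not settle this question: we give models with the same ODE and reward but different rates.

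Second, the same bounds measure the advantage of feedback over open-loop control. One observation followed by one binary decision already achieves the polynomial order of this advantage.

### Related Work

For continuous-time models on a finite state space, Cecchin [5] proves a uniform $O(N^{-1/2})$ bound without convexity; see also Bäuerle and Höfer [2]. With smooth data, the error is $O(1/N)$ when there is no control (Gast [10]) or when controls depend only on time (Kolokoltsov [12]; see [5, Remark 12]). For degenerate restless bandits in discrete time, Yan, Wang and Ying [15] exhibit gaps of order $N^{-1/2}$. Under a uniqueness assumption, they obtain better policies from a Gaussian approximation.

For diffusions, the rate is known to improve in a region of strong regularity, where optimal trajectories are unique and stable. This is due to Fleming [9] for small noise, and to Cardaliaguet, Jackson, Mimikos-Stamatopoulos and Souganidis [4] for mean field control. For uniformly convex Hamiltonians, the optimal vanishing viscosity rate $\varepsilon|\log\varepsilon|$ was found by Chaintron and Daudin [6] and by Cirant and Goffi [7]. Munoz [14] obtains optimal rates for Wasserstein-Lipschitz costs.

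These works give an upper bound for a class of problems, and show sharpness, where they do, by an example. We know of no earlier two-sided estimate that holds for each smooth model at each initial state.

We borrow several ideas. The ODE driven by the random actions of the finite system comes from [11], and linearizing fluctuations around an ODE goes back to Kurtz [13]. Cutting time where a determinant doubles is a device from linear bandits [1]. Describing a rate by a two-point modulus is analogous to the approach of Donoho and Liu [8] in statistics.

### Structure of the paper

Section 2 sets up the model and defines $\mathcal B$. Section 3 states the results and the three estimates behind them. Section 4 contains the algorithm and the examples. Section 5 contains the proofs, and Section 6 lists open questions.

## 2 Notations and Definitions

### 2.1 System with $N$ Objects

Each object has a state in $\{1,\dots,S\}$, with $S\ge2$. Let $\mathcal P$ be the simplex of probability vectors in $\mathbb R^S$, and let $\mathcal P^N=\mathcal P\cap N^{-1}\mathbb Z^S$. The $i$th coordinate of $m$ is $m[i]$, and $\|\cdot\|$ is the Euclidean or operator norm.

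Derivatives in $m$ are taken along $\mathbb T=\{z:\sum_iz[i]=0\}$. Matrices are regarded as operators on $\mathbb T$, and $\preceq$ is the order of symmetric operators.

As in [11], the occupancy measure $M_k\in\mathcal P^N$, $k=0,1,\dots$, is a controlled Markov chain. Actions belong to a compact metric space $\mathcal A$, and the transition probabilities are Borel in the action. We write $D=M_{k+1}-M_k$. The expectation given $M_k=m$ and the action $a$ is denoted by $\mathbb E_{m,a}$.

### 2.2 Action, Reward and Policy

One step lasts $h$ units of time; this is the intensity $I(N)$ of [11]. Fix a horizon $T$, and let $H=\lfloor T/h\rfloor$. If a policy $\pi$ takes the actions $a_0,a_1,\dots$, its value and the optimal value are

$$V^N_\pi(m)=\mathbb E\Big[h\sum_{k=0}^Hr(M_k,a_k)\,\Big|\,M_0=m\Big],\qquad V^N_*(m)=\sup_\pi V^N_\pi(m).$$

By backward induction, the supremum is the same over deterministic Markov policies and over randomized history-dependent policies.

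### 2.3 Scaling Assumptions

Let $\varepsilon=\varepsilon(N)$ tend to $0$, with $\max(h,1/N)\le\varepsilon\le1/2$. It measures the variance per unit of time, like $I_2(N)$ in [11]. Put

$$L=\log(1/\varepsilon),\qquad\delta=\varepsilon L^3 .$$

We assume the following, with a constant $C_0$ independent of $N$, $m$ and $a$.

**(B1) (Jumps)** $\mathbb E_{m,a}\big[e^{\|D\|/\varepsilon}-1\big]\le C_0h/\varepsilon$.

**(B2) (Drift and covariance)** There are a vector $f(m,a)\in\mathbb T$ and a symmetric operator $\Sigma(m,a)\succeq0$, defined on $\mathcal P\times\mathcal A$, such that for $m\in\mathcal P^N$,

$$\|\mathbb E_{m,a}D-hf(m,a)\|\le C_0h\varepsilon,\qquad\|\mathrm{Cov}_{m,a}D-h\varepsilon\,\Sigma(m,a)\|\le C_0h\varepsilon^2 .$$

The functions $f$ and $r$ do not depend on $N$, but $\Sigma$ may.

**(B3) (Smoothness)** The functions $f,\Sigma,r$ are differentiable in $m$. They and their derivatives are continuous on $\mathcal P\times\mathcal A$, bounded by $C_0$, and $C_0$-Lipschitz in $m$.

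The assumptions hold in the following two standard cases, provided that the functions $\lambda$ are smooth as in (B3).

* The intensity is $h=1/N$, a bounded number of objects move at each step, and $\mathbb P_{m,a}(ND=z)=\lambda_z(m,a)+O(1/N)$. Take $\varepsilon=1/N$, $f=\sum_z\lambda_zz$ and $\Sigma=\sum_z\lambda_zzz^\top-ff^\top$.
* The intensity $h\to0$ is arbitrary, and objects move independently from $i$ to $j$ with probability $h\lambda_{ij}(m,a)$. Take $\varepsilon=\max(h,1/N)$ and $\Sigma=(N\varepsilon)^{-1}\sum_{i\ne j}m[i]\lambda_{ij}(e_j-e_i)(e_j-e_i)^\top$, where $(e_i)$ is the canonical basis. Here (B1) follows from the binomial generating function.

Except in the examples, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $S,T,C_0$.

### 2.4 Limiting System (Mean Field Limit)

An *action function* is a Borel map $\alpha:\mathbb R_+\to\mathcal A$. Given $m\in\mathcal P$, define

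$$\dot x^\alpha=f(x^\alpha,\alpha),\quad x^\alpha(0)=m,\qquad v_\alpha=\int_0^Tr(x^\alpha(s),\alpha(s))\,ds,\qquad v_*(m)=\sup_\alpha v_\alpha .$$

Letting $N\to\infty$ in (B2) shows that $f(y,a)[i]\ge0$ when $y[i]=0$, so $x^\alpha$ stays in $\mathcal P$. Step functions are dense for convergence in measure, so $v_*$ is the value defined in [11].

### 2.5 Forks and the Branching Function

Let $\Psi^\alpha$ solve $\dot\Psi^\alpha=\partial_mf(x^\alpha,\alpha)\Psi^\alpha$ with $\Psi^\alpha(0)=\mathrm{Id}$. Set

$$p_\alpha=\int_0^T\Psi^\alpha(s)^\top\nabla_mr(x^\alpha(s),\alpha(s))\,ds,$$

$$G^\alpha(t)=\int_0^t\Psi^\alpha(s)^{-1}\,\Sigma(x^\alpha(s),\alpha(s))\,\Psi^\alpha(s)^{-\top}ds .$$

The vector $p_\alpha$ is the gradient of $v_\alpha$ with respect to $m$. The operator $\varepsilon G^\alpha(t)$ approximates the covariance of the noise received up to time $t$, carried back to time $0$. On $[0,T]$, the quantities $\Psi^\alpha$, $(\Psi^\alpha)^{-1}$, $p_\alpha$ and $G^\alpha$ are bounded by $C$. In particular, $v_*$ is Lipschitz.

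A *fork* is a triple $(t,\alpha,\alpha')$ with $t\in[0,T]$ and $\alpha=\alpha'$ on $[0,t)$. Its *spread* is

$$\sigma(t,\alpha,\alpha')=\big\|G^\alpha(t)^{1/2}(p_\alpha-p_{\alpha'})\big\| .$$

For $\rho\ge0$, the *branching function* is

$$\mathcal B(m,\rho)=\sup_{\text{forks}}\Big\{\frac{v_\alpha+v_{\alpha'}}2+\rho\,\sigma(t,\alpha,\alpha')\Big\}-v_*(m).\tag{1}$$

It is convex and nondecreasing in $\rho$, and $0\le\mathcal B(m,\rho)\le C\rho$.

## 3 Mean Field Convergence

From now on, the ODE starts from an arbitrary $m\in\mathcal P$. The finite system starts from a point $m^N\in\mathcal P^N$ with $\|m^N-m\|\le S\varepsilon$. Such a point always exists.

### 3.1 Main Results

**Theorem 1 (Two-sided error bound).** *Assume (B1)–(B3). There are $c,C>0$, depending only on $S,T,C_0$, such that for all $N$, $m$ and $m^N$,*

$$\mathcal B\big(m,c\sqrt\varepsilon\big)-C\delta\;\le\;V^N_*(m^N)-v_*(m)\;\le\;\mathcal B\big(m,CL\sqrt\varepsilon\big)+C\delta .$$

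The lower bound comes from an explicit policy, Algorithm 1 of Section 4.1, which observes the system once.

**Theorem 2 (One observation).** *Assume (B1)–(B3). For every fork $(t,\alpha,\alpha')$, the policy $\pi$ of Algorithm 1 satisfies*

$$V^N_\pi(m^N)\ge\frac{v_\alpha+v_{\alpha'}}2+c\sqrt\varepsilon\,\sigma(t,\alpha,\alpha')-C\delta .$$

The proof is in Section 5.5. The two bounds of Theorem 1 have the same exponents, in the following sense.

**Corollary 3 (Rate of convergence).** *Assume (B1)–(B3), with $\varepsilon=1/N$ and $\Sigma$ independent of $N$. Fix $m$, and let*

$$E_N=|V^N_*(m^N)-v_*(m)|+1/N,\qquad\Phi(\rho)=\mathcal B(m,\rho)+\rho^2 .$$

*Then*

$$\liminf_{N\to\infty}\frac{\log E_N}{\log(1/N)}=\liminf_{\rho\to0}\frac{\log\Phi(\rho)}{2\log\rho},$$

*and likewise for the upper limits. This remains true if $V^N_*$ is replaced by the supremum over forks of the value of Algorithm 1. It also holds for the worst initial state, that is, with $E_N=\max_{\mathcal P^N}|V^N_*-v_*|+1/N$ and $\Phi(\rho)=\sup_m\mathcal B(m,\rho)+\rho^2$.*

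Theorem 1 and Corollary 3 are proved in Section 5.6.

### 3.2 Derivation of Main Results

#### 3.2.1 Auxiliary System

Call $[kh,(k+1)h)$ the $k$th *slot*. A *strategy* builds a random action function $A$ slot by slot, the restriction of $A$ to slot $k$ being a function of $(M_0,\dots,M_k)$. At step $k$, it plays $A(s_k)$, where $s_k$ is drawn uniformly in the slot, independently of the past.

Every strategy is a randomized policy. Every deterministic policy is a strategy for which $A$ is constant on each slot.

Let $\mathcal F_k$ be generated by $M_0,\dots,M_k$, and let $\mathbb E_k$ be the corresponding conditional expectation. These $\sigma$-fields are finite. Write $x_k=x^A(kh)$ and $\Psi_k=\Psi^A(kh)$, and note that $\Psi_{k+1}$ is $\mathcal F_k$-measurable. Define

$$\xi_k=M_{k+1}-\mathbb E_kM_{k+1},\qquad Y_k=\varepsilon^{-1/2}\sum_{j<k}\Psi_{j+1}^{-1}\xi_j,\qquad Y_*=\max_{k\le H}\|Y_k\| .$$

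The process $Y$ is a martingale. Let $Q_k=\sum_{j<k}\mathrm{Cov}(Y_{j+1}-Y_j\mid\mathcal F_j)$ be its predictable covariation.

For a function $g$ on $\mathcal P\times\mathcal A$, let $\bar g_k(y)$ be the average of $g(y,A(s))$ over slot $k$. Put

$$\Sigma_k=\bar\Sigma_k+\frac h\varepsilon\Big(\overline{(ff^\top)}_k-\bar f_k\bar f_k^\top\Big).$$

The second term accounts for the sampling of $s_k$. It is positive semidefinite, and it vanishes for deterministic policies. Since $h\le\varepsilon$, the function $\Sigma_k$ has the smoothness in (B3), with a constant $C$. By (B2) and the law of total covariance,

$$Q_{k+1}-Q_k=h\,\Psi_{k+1}^{-1}\Sigma_k(M_k)\Psi_{k+1}^{-\top}+O(h\varepsilon).\tag{2}$$

Hence $\|Q_k\|\le C$ for $k\le H$, and $\mathbb EY_*^2\le C$ by Doob's inequality.

The counterpart of $Q_k$ along the ODE is

$$\widehat G_k=h\sum_{j<k}\Psi_{j+1}^{-1}\Sigma_j(x_j)\Psi_{j+1}^{-\top}.$$

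Since $x^A$ and $(\Psi^A)^{-1}$ are Lipschitz in time,

$$\widehat G_k\succeq G^A(kh)-Ch\,\mathrm{Id},\quad\text{and}\quad\widehat G_k=G^A(kh)+O(h)\ \text{ for deterministic policies.}\tag{3}$$

#### 3.2.2 Expansion of the Value

**Theorem 4.** *Under (B1)–(B3), for every strategy and all $k\le H$,*

$$\|M_k-x_k\|\le C\sqrt\varepsilon\,(1+Y_*),\qquad M_k-x_k=\sqrt\varepsilon\,\Psi_kY_k+O\big(\varepsilon(1+Y_*^2)\big).\tag{4}$$

*The value of the strategy is*

$$\mathbb E\big[v_A+\sqrt\varepsilon\,\langle p_A,Y_H\rangle\big]+O(\varepsilon).\tag{5}$$

The proof is in Section 5.1. Formula (5) gives the analogues in our setting of two known bounds [5, 12]. First, $|V^N_*-v_*|\le C\sqrt\varepsilon$. Second, the best open-loop value is $v_*+O(\varepsilon)$, because the correlation term in (5) vanishes when $A$ is not random. Thus Theorem 1 also describes the gain from feedback.

#### 3.2.3 Comparison of Covariances

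From (2) and (4), $Q_k-\widehat G_k$ is at most of order $\sqrt\varepsilon$. This is too coarse in directions with little noise, where it would cost $\varepsilon^{3/4}$ in the value. We use a multiplicative comparison instead.

**Theorem 5.** *Under (B1)–(B3), for every strategy, with probability at least $1-C\varepsilon^2$,*

$$Q_k\preceq C\big(\widehat G_k+\delta\,\mathrm{Id}\big)\qquad\text{for all }k\le H .$$

The proof is in Section 5.3. Most of the work concerns the boundary of the simplex.

#### 3.2.4 Reduction to Forks

**Theorem 6.** *Under (B1)–(B3), for every deterministic policy,*

$$\sqrt\varepsilon\;\mathbb E\langle p_A,Y_H\rangle\le\mathcal B\big(m,CL\sqrt\varepsilon\big)+\mathbb E\big[v_*(m)-v_A\big]+C\delta .$$

The proof, in Section 5.4, cuts time into $O(L)$ periods. In each period, it compares $A$ with the best continuation of its own past. The two form a fork.

#### 3.2.5 Putting Things Together

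In (5), a policy gains through the correlation term and loses $\mathbb E[v_*(m)-v_A]$ by using suboptimal action functions. Theorem 6 bounds the difference, which gives the upper bound. Theorem 2 shows that a single fork realizes a gain of the same form, which gives the lower bound.

## 4 Applications

### 4.1 Algorithm

To *follow* an action function $\alpha$ at step $j$ means to play $\alpha(s_j)$, with $s_j$ uniform in slot $j$.

> **Algorithm 1.** The input is a fork $(t,\alpha,\alpha')$. Let $k=\lfloor t/h\rfloor$.
>
> 1. Follow $\alpha$ at steps $0,\dots,k-1$.
> 2. Observe $M_k$ and compute $z=\Psi^\alpha(kh)^{-1}\big(M_k-x^\alpha(kh)\big)$.
> 3. If $v_\alpha+\langle p_\alpha,z\rangle\ge v_{\alpha'}+\langle p_{\alpha'},z\rangle$, follow $\alpha$ until the end. Otherwise follow $\alpha'$.

Everything except $M_k$ is computed in advance from ODEs.

### 4.2 Examples

The three examples fall under the first case of Section 2.3, so $h=\varepsilon=1/N$.

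#### 4.2.1 Utility Provider Pricing

In the two-price model of [11], the fraction of subscribers satisfies $\dot x=1-x-a$, with $a\in\{0,1\}$ and reward $ax$. Eliminating the action gives

$$v_\alpha=\int_0^Tx(1-x)\,ds-\tfrac12\big(x(T)^2-x(0)^2\big).$$

Take two action functions and let $d=x^\alpha-x^{\alpha'}$. The midpoint of their trajectories is a uniform limit of trajectories, obtained by fast switching. Therefore

$$v_*-\tfrac12(v_\alpha+v_{\alpha'})\ge\tfrac14\int_0^Td(s)^2ds+\tfrac18d(T)^2 .$$

The derivative of $v_\alpha-v_{\alpha'}$ in $x(0)$ is

$$\int_0^Te^{-s}(\alpha-\alpha')\,ds=-e^{-T}d(T)-2\int_0^Te^{-s}d(s)\,ds .$$

So every fork satisfies $\sigma^2\le C\big(v_*-\frac12(v_\alpha+v_{\alpha'})\big)$, and $\mathcal B(m,\rho)\le C\rho^2$. By Theorem 1, the error is $O(\log^3N/N)$ at all initial states.

#### 4.2.2 One Limiting Problem, Many Rates

Fix real numbers $q\ge2$ and $\beta\in\{0,1\}\cup[2,q]$. Each object carries a spin in $\{-1,1\}$ and a flag in $\{0,1\}$. Let $y$ be the mean spin and $w$ the mean flag. An action is a pair $(a_1,a_2)\in\{-1,1\}\times\{0,1\}$, and the reward is $r=a_1y-w^q$.

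At each step, one object is drawn uniformly.

* With probability $1/2$, its flag is set to $a_2$.
* With probability $w^\beta/2$, it copies the state of an independently drawn uniform object. Here $w^0=1$.
* Otherwise nothing happens.

Copying has zero drift, so the limiting control problem does not depend on $\beta$. We have $\dot y=0$ and $\dot w=(a_2-w)/2$.

Start from $y=w=0$. Then $v_*=0$ and $v_\alpha=-\ell_\alpha$, where $\ell_\alpha=\int_0^Tw^q\,ds$. Moreover,

$$p_\alpha=\Big(\int_0^T\alpha_1\,ds\Big)\nabla y-\Big(q\int_0^Te^{-s/2}w^{q-1}ds\Big)\nabla w,\qquad\langle\nabla y,G^\alpha(t)\nabla y\rangle=\int_0^tw^\beta ds .$$

Since $(q-1)/q\ge\beta/(2q)$, Hölder's inequality gives $\sigma\le C(\ell_\alpha+\ell_{\alpha'})^{\beta/(2q)}$ for every fork.

Conversely, let $\tau$ be small, and take $a_2=1$ on $[0,\tau)$ and $a_2=0$ afterwards. Fork at $T/2$ between $a_1=1$ and $a_1=-1$. Both branches lose at most $T\tau^q$, and $\sigma\ge c\tau^{\beta/2}$.

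Optimizing the two estimates shows that $\mathcal B(m,\rho)$ is of exact order $\rho^{2\gamma}$ as $\rho\to0$, where

$$\gamma=\frac q{2q-\beta}.$$

By Corollary 3, the exponent of convergence is $\gamma$. For $\beta<q$ and large $N$, Theorem 1 gives

$$cN^{-\gamma}\le V^N_*(m^N)-v_*(m)\le CN^{-\gamma}(\log N)^{2\gamma}.$$

Every $\gamma\in[1/2,1]$ occurs. For $q=4$, the choices $\beta=0,1,2,3,4$ give the exponents $\frac12,\frac47,\frac23,\frac45,1$, with polynomial data and a single limiting problem. When $\beta>0$, every fork with two optimal branches has spread zero. The rate is then produced entirely by suboptimal trajectories.

#### 4.2.3 Sharpness of Theorem 1

Each object carries a spin in $\{-1,1\}$, a permanent mark in $\{0,1\}$ and a flag in $\{0,1\}$. Their means are $y$, $b$ and $u$. At each step, a uniformly drawn object receives a fresh uniform spin, and its flag is set to $1$.

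Let $T=1$, $\mathcal A=\{-1,1\}$ and

$$r=a\,y\,\chi(u,b),\qquad\chi(u,b)=\frac{b^4}{(u+b)^{3/2}},\qquad\chi(0,0)=0 .$$

The function $\chi$ is homogeneous of degree $5/2$ and smooth on $[0,1]^2$ away from the origin, so (B3) holds.

Take $N$ even, and start from $y=u=0$. Then $v_\alpha=0$ for all $\alpha$, and

$$p_\alpha=\Big(\int_0^1\alpha(s)e^{-s}\chi(1-e^{-s},b)\,ds\Big)\nabla y .$$

Since $\|G^\alpha(t)\|\le Ct$, every fork has $\sigma\le C\sqrt t\,b^4\int_t^1s^{-3/2}ds\le Cb^4$. Thus

$$\mathcal B(m,\rho)\le Cb^4\rho .\tag{6}$$

In the finite system, $(1-1/N)^{-k}Ny_k$ is a martingale. For $k\le N$, its increments are bounded and have conditional variance at least $1$. Its second moment is at least $k$ and its fourth moment is at most $Ck^2$. Hölder's inequality gives $\mathbb E|y_k|\ge c\sqrt k/N$. Also $u_k\le k/N$. Playing the sign of $y_k$ therefore yields, for $b\ge1/N$,

$$V^N_*-v_*\ge\frac1N\sum_{bN\le k\le N}\chi(k/N,b)\,\mathbb E|y_k|\ge\frac{c\,b^4\log(1/b)}{\sqrt N}.$$

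Take $b=\lfloor N^{15/16}\rfloor/N$. The error is then at least $cN^{-3/4}\log N$. By (6), *the upper bound of Theorem 1 becomes false if $CL$ is replaced by any $o(L)$.*

For $b=1$, a fork at $t=1/2$ gives $\mathcal B(m,\rho)\ge c\rho$, while the error is $O(N^{-1/2})$. So the constant $c$ in the lower bound cannot be replaced by a factor tending to infinity.

Finally, keep these dynamics but allow a single action. With the reward $y^2$, we have $\mathcal B=0$ and an error of order $1/N$, so an additive term is needed. With the Lipschitz reward $-|y|$, the error is at most $-cN^{-1/2}$, so the lower bound fails without smoothness.

## 5 Proofs

If $\varepsilon$ is bounded away from $0$, Theorems 1, 2, 5 and 6 hold after enlarging $C$. In their proofs we therefore assume that $\varepsilon$ is smaller than a constant depending on $S,T,C_0$.

### 5.1 Proof of Theorem 4

Let $z_k=M_k-x_k$. By (B2),

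$$z_{k+1}=z_k+\int_{kh}^{(k+1)h}\big[f(M_k,A(s))-f(x^A(s),A(s))\big]ds+\xi_k+O(h\varepsilon).$$

The integrand equals $\partial_mf(x^A(s),A(s))z_k+O(h+\|z_k\|^2)$. We also have

$$\Psi_{k+1}\Psi_k^{-1}=\mathrm{Id}+\int_{kh}^{(k+1)h}\partial_mf(x^A(s),A(s))\,ds+O(h^2).$$

Hence

$$\Psi_{k+1}^{-1}z_{k+1}=\Psi_k^{-1}z_k+\Psi_{k+1}^{-1}\xi_k+O\big(h\varepsilon+h\|z_k\|^2\big).$$

Summing, and using $z_0=O(\varepsilon)$, we get

$$\Psi_k^{-1}z_k=\sqrt\varepsilon\,Y_k+O\Big(\varepsilon+h\sum_{j<k}\|z_j\|^2\Big).$$

Since $\|z_j\|^2\le\sqrt2\|z_j\|$, the discrete Grönwall lemma gives the first part of (4). Substituting it in the last display gives the second part.

Write $k(s)=\lfloor s/h\rfloor$. The value of the strategy is $\mathbb E\int_0^Tr(M_{k(s)},A(s))\,ds+O(h)$. By (4) and $\mathbb EY_*^2\le C$, this equals

$$\mathbb Ev_A+\sqrt\varepsilon\int_0^T\mathbb E\big\langle\Psi^A(s)^\top\nabla_mr(x^A(s),A(s)),\,Y_{k(s)}\big\rangle\,ds+O(\varepsilon).$$

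The first argument of the inner product is $\mathcal F_{k(s)}$-measurable. Since $Y$ is a martingale, we may replace $Y_{k(s)}$ by $Y_H$. This gives (5). ∎

### 5.2 Two Lemmas

Let $\omega=\|D\|/\varepsilon$. On $\{\omega>2L\}$ we have $e^{\omega/2}\le\varepsilon e^\omega\le2\varepsilon(e^\omega-1)$. So (B1) gives

$$\mathbb E_{m,a}\big[e^{\omega/2}\mathbf 1_{\omega>2L}\big]\le2C_0h .\tag{7}$$

**Lemma 1.** *Fix a strategy. Let $\theta_k\in\mathbb R^S$ be $\mathcal F_k$-measurable, with $\|\theta_k\|\le1/(4\varepsilon L)$, and let $X_k=\langle\theta_k,\xi_k\rangle$. For every $\eta>0$,*

$$\mathbb P\Big(\max_{k\le H}\sum_{j<k}\big(X_j-\mathbb E_jX_j^2\big)>\eta\Big)\le Ce^{-\eta}.$$

*Proof.* By (B1), $\|\xi_k\|\le\|D\|+C_0h$, so $X_k\le(\omega+C_0)/(4L)$. We may assume that $L\ge\max(1,C_0)$. Then $X_k>1$ implies $\omega>2L$ and $X_k\le\omega/2$.

For $x\le1$ we have $e^x\le1+x+x^2$, and the right side is positive for all $x$. With (7), this gives

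$$\mathbb E_ke^{X_k}\le1+\mathbb E_kX_k^2+2C_0h .$$

Hence $\exp\big(\sum_{j<k}(X_j-\mathbb E_jX_j^2)-2C_0hk\big)$ is a nonnegative supermartingale. The maximal inequality concludes the proof. ∎

**Lemma 2.** *Let $g\ge0$ be a function on $\mathcal P$ whose gradient is bounded by $K$ and $K$-Lipschitz. For $x,y\in\mathcal P$ and $\kappa\ge2$,*

$$g(y)\le\kappa g(x)+2K\sum_i\big(y[i]-\kappa x[i]\big)^++K\|y-x\|^2 .$$

*Proof.* Let $U$ be the sum on the right, and let $z=x-(y-x)/(\kappa-1)$. The coordinates of $z$ add up to $1$, and their negative parts add up to $U/(\kappa-1)$. Normalizing the positive part of $z$ gives a point of $\mathcal P$ at distance at most $2U/(\kappa-1)$ from $z$.

The Euclidean projection $z'$ of $z$ on $\mathcal P$ therefore satisfies

$$\|z'-z\|\le\frac{2U}{\kappa-1},\qquad\|z'-x\|\le\frac{\|y-x\|}{\kappa-1}.$$

Taylor's formula at $x$ now gives

$$g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\tfrac K2\|y-x\|^2,$$

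$$0\le(\kappa-1)g(z')\le(\kappa-1)g(x)-\langle\nabla g(x),y-x\rangle+2KU+\tfrac K2\|y-x\|^2 .$$

Adding the two inequalities proves the lemma. ∎

### 5.3 Proof of Theorem 5

The main task is to show that $M_k[i]\le C(x_k[i]+\delta)$ for every $i$, however small $x_k[i]$ is. We apply Lemma 1 a bounded number of times with $\eta=2L$, and work outside the exceptional events. Their total probability is at most $C\varepsilon^2$.

*Step 1: distance to the ODE.* Take $\theta_k=\pm\sqrt{L/\varepsilon}\,\Psi_{k+1}^{-\top}e$, with $e$ in an orthonormal basis of $\mathbb T$. These vectors satisfy the hypothesis of Lemma 1 for small $\varepsilon$. The sum of the conditional variances is $L\langle e,Q_ke\rangle\le CL$. So $Y_*\le C\sqrt L$, and (4) gives

$$\|M_k-x_k\|^2\le C\delta\qquad(k\le H).\tag{8}$$

*Step 2: variance of one coordinate.* Fix $i$. For $y\in\mathcal P$, let $y'$ be obtained by moving the mass $y[i]$ to another fixed state. Then $y'[i]=0$ and $\|y-y'\|=\sqrt2\,y[i]$. Put $K=1+\sqrt2\,C_0$ and

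$$g(y,a)=f(y,a)[i]+Ky[i].$$

By (B3), $g(y,a)\ge f(y',a)[i]+y[i]$. Both terms on the right are nonnegative.

Now let $y\in\mathcal P^N$, so that $y'\in\mathcal P^N$. Starting from $y'$, we have $D[i]\ge0$, and therefore

$$D[i]^2\le2\varepsilon L\,D[i]+\varepsilon^2\omega^2\mathbf 1_{\omega>2L}.$$

By (B2) and (7), $\mathbb E_{y',a}D[i]^2\le Ch\varepsilon L\,\big(f(y',a)[i]+\varepsilon\big)$.

By (B2) and (B3), the function $y\mapsto(h\varepsilon)^{-1}\mathbb E_{y,a}D[i]^2$ is within $O(\varepsilon)$ of a $C$-Lipschitz function. It follows that $\mathbb E_{y,a}D[i]^2\le Ch\varepsilon L\,(g(y,a)+\varepsilon)$. Averaging over the slot, we obtain

$$\mathbb E_k\xi_k[i]^2\le Ch\varepsilon L\,\big(\bar g_k(M_k)+\varepsilon\big).\tag{9}$$

*Step 3: noise in one coordinate.* Let $\mu_k=(1-Kh)^{-k}$, so that $1\le\mu_k\le C$ for $k\le H$. By (B2),

$$M_{k+1}[i]=(1-Kh)M_k[i]+h\bar g_k(M_k)+\xi_k[i]+O(h\varepsilon).$$

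The sequence $x_k$ satisfies the same relation without the noise term. Hence

$$\mu_kM_k[i]=m[i]+\sum_{j<k}\mu_{j+1}\big(h\bar g_j(M_j)+\xi_j[i]\big)+O(\varepsilon),\tag{10}$$

$$\mu_kx_k[i]=m[i]+h\sum_{j<k}\mu_{j+1}\bar g_j(x_j)+O(\varepsilon).\tag{11}$$

Apply Lemma 1 with $\theta_j=\mu_{j+1}e_i/(\varepsilon L^2)$. Multiplying the resulting inequality by $\varepsilon L^2$ and using (9), we find a constant $C_1$ such that

$$\sum_{j<k}\mu_{j+1}\xi_j[i]\le\frac{C_1}L\,h\sum_{j<k}\mu_{j+1}\bar g_j(M_j)+C\delta .$$

With (10), this gives, for all $k\le H$,

$$\mu_kM_k[i]\le m[i]+\Big(1+\frac{C_1}L\Big)h\sum_{j<k}\mu_{j+1}\bar g_j(M_j)+C\delta .\tag{12}$$

*Step 4: iteration.* Let $n_*=\lceil L\rceil$. For $0\le n\le n_*$, put

$$\kappa_n=2\Big(1+\frac{C_1}L\Big)^n,\qquad U_n(k)=\sum_i\big(M_k[i]-\kappa_nx_k[i]\big)^+ .$$

Then $2\le\kappa_n\le C$. By Lemma 2 and (8),

$$\bar g_j(M_j)\le\kappa_n\bar g_j(x_j)+C\big(U_n(j)+\delta\big).$$

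Insert this in (12), subtract $\kappa_{n+1}$ times (11), take positive parts and sum over $i$. For $n<n_*$ we get

$$U_{n+1}(k)\le C_2h\sum_{j<k}U_n(j)+C_2\delta,$$

with $C_2$ independent of $n$. Since $U_0\le1$, induction on $n$ yields

$$U_n(k)\le\frac{(C_2kh)^n}{n!}+C_2\delta\,e^{C_2kh}.$$

As $(C_2T)^n/n!\le Ce^{-n}$, we conclude that $U_{n_*}(k)\le C\delta$ for all $k\le H$.

*Step 5: conclusion.* For each unit vector $e\in\mathbb T$, apply Lemma 2 to $\langle e,\Sigma_k(\cdot)e\rangle$ with $\kappa=\kappa_{n_*}$. By (8) and Step 4,

$$\Sigma_k(M_k)\preceq C\big(\Sigma_k(x_k)+\delta\,\mathrm{Id}\big).$$

Substituting in (2) and summing proves the theorem. ∎

### 5.4 Proof of Theorem 6

*Step 1: periods.* Let $R_k=Q_k+\delta\,\mathrm{Id}$ and $\tau_0=0$. Let $\tau_{j+1}$ be the first $k\in(\tau_j,H]$ at which $R_k\preceq2R_{\tau_j}$ fails, or $H$ if there is none. These are stopping times.

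By (2), $R_{k+1}-R_k\preceq Ch\,\mathrm{Id}\preceq\delta\,\mathrm{Id}$ for small $\varepsilon$. Therefore

$$R_{\tau_j}\preceq R_{\tau_{j+1}}\preceq3R_{\tau_j}.\tag{13}$$

If $\tau_{j+1}<H$, all eigenvalues of $R_{\tau_j}^{-1/2}R_{\tau_{j+1}}R_{\tau_j}^{-1/2}$ are at least $1$, and one exceeds $2$. So $\det R_{\tau_{j+1}}\ge2\det R_{\tau_j}$. Since $\delta\,\mathrm{Id}\preceq R_k\preceq C\,\mathrm{Id}$, there is a deterministic integer $J\le CL$ with $\tau_J=H$.

*Step 2: normalized noise.* Put

$$\Delta_j=Y_{\tau_{j+1}}-Y_{\tau_j},\qquad Z=\sum_{j<J}\big\|R_{\tau_j}^{-1/2}\Delta_j\big\| .$$

Let $\mathcal E$ be the set of vectors with coordinates $\pm1$ in a fixed orthonormal basis of $\mathbb T$. Then $Z$ is at most the maximum of $\sum_j\langle\zeta_j,R_{\tau_j}^{-1/2}\Delta_j\rangle$ over $(\zeta_j)\in\mathcal E^J$.

Fix such a sequence, and set

$$\theta_k=\varepsilon^{-1/2}\,\Psi_{k+1}^{-\top}R_{\tau_j}^{-1/2}\zeta_j\qquad\text{for }\tau_j\le k<\tau_{j+1}.$$

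This vector is $\mathcal F_k$-measurable. Its norm is at most $C(\varepsilon\delta)^{-1/2}=C/(\varepsilon L^{3/2})$, so Lemma 1 applies. By (13), the sum of the conditional variances is

$$\sum_{j<J}\big\langle\zeta_j,R_{\tau_j}^{-1/2}(R_{\tau_{j+1}}-R_{\tau_j})R_{\tau_j}^{-1/2}\zeta_j\big\rangle\le2SJ .$$

There are at most $e^{SJ}$ sequences, so a union bound gives $\mathbb P(Z>3SJ+\eta)\le Ce^{-\eta}$ for all $\eta>0$. In particular,

$$\mathbb EZ^2\le CL^2,\qquad\mathbb P(Z>CL)\le C\varepsilon^2 .\tag{14}$$

*Step 3: best continuations.* Each atom of $\mathcal F_{\tau_j}$ consists of finitely many paths $(M_0,\dots,M_H)$, which coincide up to step $\tau_j$. In each atom, choose a path that maximizes $v_A$, and let $A^j$ be its action function.

Then $A^j$ is $\mathcal F_{\tau_j}$-measurable, $v_{A^j}\ge v_A$, and $(\tau_jh,A,A^j)$ is a fork. Let $\sigma_*$ be the largest spread of these $J$ forks. By (1), on every path and for every $\rho\ge0$,

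$$\rho\,\sigma_*\le\mathcal B(m,\rho)+v_*(m)-v_A .\tag{15}$$

*Step 4: conclusion.* By optional stopping, $\mathbb E\langle p_{A^j},\Delta_j\rangle=0$. Hence

$$\mathbb E\langle p_A,Y_H\rangle=\mathbb E\sum_{j<J}\langle p_A-p_{A^j},\Delta_j\rangle\le\mathbb E[WZ],\qquad W=\max_{j<J}\big\|R_{\tau_j}^{1/2}(p_A-p_{A^j})\big\| .$$

Let $\Omega_0$ be the event on which $Z\le CL$ and the conclusion of Theorem 5 holds. Its complement has probability at most $C\varepsilon^2$.

The policy is deterministic, so (3) gives $W\le C(\sigma_*+\sqrt\delta)$ on $\Omega_0$. Using (15) and $L\sqrt{\varepsilon\delta}\le\delta$, we obtain on $\Omega_0$

$$\sqrt\varepsilon\,WZ\le CL\sqrt\varepsilon\,\sigma_*+C\delta\le\mathcal B\big(m,CL\sqrt\varepsilon\big)+v_*(m)-v_A+C\delta .$$

The right side is nonnegative on every path.

Finally, $W\le C$ on every path. By (14) and the Cauchy–Schwarz inequality, $\mathbb E[WZ\mathbf 1_{\Omega_0^c}]\le CL\varepsilon$. Taking expectations proves the theorem. ∎

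### 5.5 Proof of Theorem 2

Algorithm 1 is a strategy for which $A\in\{\alpha,\alpha'\}$ is $\mathcal F_k$-measurable, where $k=\lfloor t/h\rfloor$. So $Y_H$ may be replaced by $Y_k$ in (5).

By (4), the vector $z$ of the algorithm is $\sqrt\varepsilon\,Y_k+O(\varepsilon(1+Y_*^2))$. Therefore

$$V^N_\pi(m^N)=\mathbb E\max\big\{v_\alpha+\sqrt\varepsilon\langle p_\alpha,Y_k\rangle,\;v_{\alpha'}+\sqrt\varepsilon\langle p_{\alpha'},Y_k\rangle\big\}+O(\varepsilon).$$

Let $p=p_\alpha-p_{\alpha'}$ and $X=\langle p,Y_k\rangle$. Since $X$ is centered, every real $b$ satisfies

$$\mathbb E|b+X|\ge\max\big(|b|,\ \mathbb E|X|-|b|\big)\ge\tfrac12\mathbb E|X| .$$

The maximum of two numbers is their mean plus half their distance. Thus

$$V^N_\pi(m^N)\ge\frac{v_\alpha+v_{\alpha'}}2+\frac{\sqrt\varepsilon}4\,\mathbb E|X|-C\varepsilon .\tag{16}$$

We bound $\mathbb E|X|$ from below through the second and fourth moments of $X$.

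For $j<k$, the quantities $x_j$, $\Psi_j$, $\Psi_{j+1}$ and $\Sigma_j$ are not random. Neither is $\hat\sigma^2=\langle p,\widehat G_kp\rangle$, and (3) gives $\hat\sigma^2\ge\sigma(t,\alpha,\alpha')^2-Ch$.

By (4), both $\mathbb E(M_j-x_j)$ and $\mathbb E\|M_j-x_j\|^2$ are $O(\varepsilon)$ for $j<k$. Taylor's formula gives $\mathbb E\Sigma_j(M_j)=\Sigma_j(x_j)+O(\varepsilon)$. Then (2) yields

$$\mathbb EX^2=\mathbb E\langle p,Q_kp\rangle=\hat\sigma^2+O(\varepsilon).$$

For the fourth moment we use Burkholder's inequality [3, Theorem 21.1]. It states that martingale differences $d_j$ satisfy, with a universal constant,

$$\mathbb E\Big(\sum_jd_j\Big)^4\le C\,\mathbb E\Big(\sum_j\mathbb E_jd_j^2\Big)^2+C\,\mathbb E\max_jd_j^4 .$$

Take $d_j=\langle p,Y_{j+1}-Y_j\rangle$ for $j<k$. By Theorem 5 and $\|Q_k\|\le C$, the first term on the right is at most $C(\hat\sigma^2+\delta)^2$.

For the second term, let $\omega_j=\|M_{j+1}-M_j\|/\varepsilon$, so that $|d_j|\le C\sqrt\varepsilon\,(1+\omega_j)$. By (7),

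$$\mathbb E\max_{j<k}\omega_j^4\le(2L)^4+\sum_{j<k}\mathbb E\big[\omega_j^4\mathbf 1_{\omega_j>2L}\big]\le CL^4 .$$

So the second term is at most $C\varepsilon^2L^4\le C\delta^2$. Altogether, $\mathbb EX^4\le C(\hat\sigma^2+\delta)^2$.

If $\hat\sigma^2\ge\delta$, then $\mathbb EX^2\ge\hat\sigma^2/2$ for small $\varepsilon$, and Hölder's inequality gives

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge c\,\hat\sigma .$$

In all cases, then, $\mathbb E|X|\ge c(\hat\sigma-\sqrt\delta)\ge c\,\sigma(t,\alpha,\alpha')-C\sqrt\delta$. Substituting in (16) and using $\sqrt{\varepsilon\delta}\le\delta$ completes the proof. ∎

### 5.6 Proof of Theorem 1 and Corollary 3

For a deterministic policy $\pi$, formula (5) and Theorem 6 give

$$V^N_\pi(m^N)\le v_*(m)+\mathcal B\big(m,CL\sqrt\varepsilon\big)+C\delta .$$

Taking the supremum over $\pi$ gives the upper bound of Theorem 1. Taking the supremum over forks in Theorem 2 gives the lower bound. The argument also shows that both bounds hold for the best value of Algorithm 1. ∎

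For the corollary, Theorem 1 implies that for large $N$,

$$\frac{\Phi(c/\sqrt N)}{C\log^3N}\le E_N\le C\log^3N\;\Phi\Big(\frac{C\log N}{\sqrt N}\Big).$$

The same inequalities hold for the best value of Algorithm 1. They also hold for the worst initial state, because the constants are uniform in $m$ and $v_*$ is Lipschitz.

Let $\rho_N$ be either $c/\sqrt N$ or $C\log N/\sqrt N$. This sequence eventually decreases to $0$, and it satisfies $2\log\rho_N\sim\log(1/N)$ and $\log\rho_{N+1}\sim\log\rho_N$. Since $\Phi$ is monotone, the ratio $\log\Phi(\rho)/(2\log\rho)$ has the same lower and upper limits along $\rho_N$ as for $\rho\to0$. Taking logarithms in the last display proves the corollary. ∎

## 6 Conclusion and Perspectives

Under (B1)–(B3), the error of the mean field approximation is governed by pairs of nearly optimal trajectories of the ODE that separate after a common initial part. In a bound that is uniform in the initial state, both arguments of $\mathcal B$ in Theorem 1 have the best possible order.

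Three questions remain open.

* The additive term cannot be $o(\varepsilon)$, but we do not know the smallest possible power of $L$ in it. Theorem 1 therefore does not separate errors of order $1/N$ from errors that exceed $1/N$ by a small power of $\log N$.
* Computing $\mathcal B$ is a deterministic problem whose size does not depend on $N$, but it is in general not convex. It would be useful to identify further classes of models for which its behavior near $\rho=0$ can be found.
* Our constants grow with $T$, so the results say nothing about the long-run average reward.
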